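# Solving split variational inequality problems without exact data: strong convergence, and optimal sample complexity in the monotone Lipschitz case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strongly convergent methods for the split variational inequality problem usually require exact values of the two cost operators, the linear operator and its adjoint. We propose a method that needs only unbiased samples of these values. The errors must have a moment of some order $q\in(1,2]$, and their size may grow linearly with the argument. For a solvable problem whose cost operators are monotone, continuous and of linear growth, the method converges strongly, with probability one, to the minimum-norm solution. With growing batches, it also covers Lipschitz pseudomonotone operators under a demiclosedness condition. For monotone Lipschitz operators, we determine the dimension-free number of samples needed to reach residual $\varepsilon$ with fixed confidence. Its order is $\varepsilon^{-2q/(q-1)}$ when a cost operator is noisy, and $\varepsilon^{-q/(q-1)}$ when only the linear operator and its adjoint are noisy. The method attains these orders with fixed-horizon parameters, and up to logarithmic factors with strongly convergent ones. For $q=1$, no method always converges to the minimum-norm solution.

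**Mathematics Subject Classification.** 47J20, 49J40, 62L20, 65K15, 90C60.

**Keywords.** Split variational inequality problems, stochastic approximation, heavy-tailed noise, minimum-norm solution, sample complexity.

## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$. For $A:H_1\to H_1$, write
$$VI(A,C)=\{x^*\in C:\ \langle Ax^*,x-x^*\rangle\ge0\ \ \forall x\in C\}.$$
Given also $f:H_2\to H_2$ and a bounded linear operator $T:H_1\to H_2$, the Split Variational Inequality Problem (SVIP) of Censor, Gibali and Reich [5] asks for a point of
$$\Gamma=\{x\in VI(A,C):\ Tx\in VI(f,Q)\}.\tag{1.1}$$
The case $A=0$, $f=0$ is the split feasibility problem [4]. We measure accuracy by the residual
$$\operatorname{Res}(x)=\|x-P_C(x-Ax)\|+\|Tx-P_Q(Tx-fTx)\|,\tag{1.2}$$
which vanishes exactly on $\Gamma$.

In [5], weak convergence of the iteration
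$$x_{n+1}=P_C(I-\lambda A)\big(x_n+\gamma T^*(P_Q(I-\lambda f)-I)Tx_n\big)\tag{1.3}$$
was proved for co-coercive $A$ and $f$. Izuchukwu, Mebawondu and Mewomo [11, Theorem 4.3] used projection-contraction steps and a vanishing pull towards the origin. They obtained strong convergence to $P_\Gamma0$ when $A$ and $f$ are monotone and Lipschitz continuous and $\Gamma\neq\emptyset$; see also [19]. Later papers treat pseudomonotone operators [16], non-Lipschitz pseudomonotone operators [17], quasimonotone operators [18] and regularized split inclusions [8].

These results use exact values of $A$, $f$, $T$ and $T^*$. Such values are unavailable when the operators are expectations, or when $T$ is computed by Monte Carlo simulation. Substituting samples is not straightforward. In (1.3), for example, an unbiased sample of $Tx_n$ passes through $f$ and $P_Q$ and generally becomes biased.

For a single variational inequality, sampling is well studied, mainly in finite dimensions and with finite variance. There are gap estimates [12], almost sure convergence of iterative Tikhonov regularization [13], and mini-batch methods for pseudomonotone operators [3,10]. For a smooth unconstrained convex-concave saddle problem with bounded variance, $\varepsilon^{-2}$ samples suffice, up to logarithms, to reach residual $\varepsilon$ [6].

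Our aim is to remove the exactness requirement from [11, Theorem 4.3] and to find out what this costs. Suppose that $\Gamma\ne\emptyset$ and that the samples are unbiased, with $q$-th moments controlled as in Assumption 3.1(d). Put $r=q/(q-1)$. We prove the following.

1. **Strong convergence.** For monotone continuous operators of linear growth, two samples per iteration give $x_n\to P_\Gamma0$ almost surely. One choice of parameters works without knowledge of any constant of the problem, including $q$. With growing batches, convergence also holds for Lipschitz operators satisfying a Minty condition and a demiclosedness condition (Theorem 4.5 and Corollary 4.6).
2. **Upper bound.** For normalized monotone Lipschitz problems, $O(\varepsilon^{-2}+(\tau/\varepsilon)^r+(\sigma/\varepsilon^2)^r)$ samples give residual $\varepsilon$ with fixed confidence. Here $\sigma$ is the noise level of $A,f$ and $\tau$ is that of $T,T^*$. The parameters depend on $q$, the noise levels and the horizon (Theorem 4.7).
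3. **Lower bounds.** No randomized method improves either noise term uniformly in the dimension (Theorem 5.1). The condition $q>1$ cannot be replaced by $q=1$ (Proposition 5.2).

In particular, with finite variance the SVIP needs order $\varepsilon^{-4}$ samples, even for affine co-coercive operators. Noise in $T$ and $T^*$ alone costs only order $\varepsilon^{-2}$.

To our knowledge, the convergence theorem under this noise model and the two sharp orders are new. For $q=2$ in finite dimensions, an upper bound near $\varepsilon^{-4}$ is what [3,10,12] lead one to expect once the SVIP is reformulated as in Sect. 3. Our point is that, for the split problem, this bound cannot be improved. We do not claim to contain all deterministic nonmonotone results, such as those of [17,18].

## 2. Preliminaries

An operator $A$ on a real Hilbert space $H$ is called

- *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$;
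- *pseudomonotone* if $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge0$;
- *co-coercive* if $\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2$ for some $\beta>0$ and all $x,y$.

The projection $P_C$ is nonexpansive, and $u=P_Cx$ if and only if $u\in C$ and $\langle x-u,w-u\rangle\le0$ for all $w\in C$. All random vectors are assumed strongly measurable. Unless stated otherwise, $1<q\le2$ and $r=q/(q-1)$.

We need four standard lemmas.

**Lemma 2.1** (Minty). *Let $A$ be continuous and $x^*\in C$. If $\langle Ax,x-x^*\rangle\ge0$ for all $x\in C$, then $x^*\in VI(A,C)$. The converse holds if $A$ is pseudomonotone, and in particular if it is monotone.*

**Lemma 2.2.** *For $x,g\in H$ and $0<\lambda\le1$, we have $\lambda\|x-P_C(x-g)\|\le\|x-P_C(x-\lambda g)\|$.*

*Proof.* Put $h=x-P_C(x-\lambda g)$ and $k=x-P_C(x-g)$. The projection inequalities give $\langle h-\lambda g,h-k\rangle\le0$ and $\langle k-g,k-h\rangle\le0$. Hence $\langle h-\lambda k,h-k\rangle\le0$, and so $(\|h\|-\lambda\|k\|)(\|h\|-\|k\|)\le0$. □

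**Lemma 2.3** (cf. [2]). *Let $\{h_i\}$ be $H$-valued martingale differences and $S_n=\sum_{i\le n}h_i$. Then, for $\epsilon>0$,*
$$\mathbb E\|S_n\|^q\le2\sum_{i\le n}\mathbb E\|h_i\|^q,\qquad \mathbb P\Big(\sup_n\|S_n\|>\epsilon\Big)\le2\epsilon^{-q}\sum_i\mathbb E\|h_i\|^q.$$
*If the last sum is finite, then $\{S_n\}$ converges almost surely.*

*Proof.* The parallelogram law and concavity give
$$\|S+h\|^q+\|S-h\|^q\le2(\|S\|^2+\|h\|^2)^{q/2}\le2\|S\|^q+2\|h\|^q.$$
By the conditional Jensen inequality, $\mathbb E\|S_{i-1}-h_i\|^q\ge\mathbb E\|S_{i-1}\|^q$. The first estimate follows by induction, and the second by Doob's inequality. Applying the second to the tails of the series shows that $\{S_n\}$ is almost surely Cauchy. □

**Lemma 2.4** (Abel, Kronecker). *Let $h_i\in H$ and $0<\lambda_1\le\lambda_2\le\cdots$. Then*
$$\Big\|\sum_{i\le n}\lambda_ih_i\Big\|\le2\lambda_n\max_{k\le n}\Big\|\sum_{i\le k}h_i\Big\|.$$
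*If $\sum_i h_i$ converges and $\lambda_n\to\infty$, then the left side is $o(\lambda_n)$.*

## 3. Proposed method

We first state our hypotheses.

**Assumption 3.1.**

(a) $C$ and $Q$ are nonempty, closed and convex, $T$ is bounded and linear, and $\Gamma\ne\emptyset$.

(b) $A$ and $f$ are continuous. There are $L,M\ge0$ such that
$$\|Ax-Ax'\|\le L\|x-x'\|+M(1+\|x\|)\quad\forall x,x'\in H_1,$$
and the same inequality holds for $f$ on $H_2$.

(c) One of the following holds.

- **(c1)** $A$ and $f$ are monotone.
- **(c2)** $M=0$. We have $\langle Ax,x-x^*\rangle\ge0$ for all $x\in C$ and $x^*\in VI(A,C)$, and likewise for $(f,Q)$. Moreover, $x_k\rightharpoonup x$ and $\operatorname{Res}(x_k)\to0$ imply $x\in\Gamma$.

(d) A *sample* at $(x,y,v)\in H_1\times H_2\times H_2$ consists of estimates of $Ax$, $fy$, $Tx$ and $T^*v$. Conditionally on the past, the four errors have mean zero, and their $L^q$ norms are at most
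$$\sigma(1+\|x\|),\qquad\sigma(1+\|y\|),\qquad\tau\|x\|,\qquad\tau\|v\|,$$
respectively, where $\sigma,\tau\ge0$. The errors need not be independent.

Condition (b) holds for all continuous operators of linear growth, and $M=0$ is the Lipschitz case. Condition (c2) holds for Lipschitz pseudomonotone operators in finite dimensions. In infinite dimensions, its last part is usually obtained from sequential weak continuity; cf. [21]. The setting of [11] is (c1) with $M=\sigma=\tau=0$.

In both cases of (c), Lemma 2.1 shows that $\Gamma$ is closed and convex. We put
$$p=P_\Gamma0,\qquad\mathbf p=(p,Tp,0),\qquad Z=C\times Q\times H_2,$$
and define
$$G(x,y,v)=(Ax+T^*v,\ fy-v,\ v+y-Tx).$$
One sample gives an unbiased estimate of a value of $G$. Under (c1), $G$ is monotone. Under either (c1) or (c2), every $z=(x,y,v)\in Z$ satisfies
$$\langle Gz,z-\mathbf p\rangle=\langle Ax,x-p\rangle+\langle fy,y-Tp\rangle+\|v\|^2\ge\|v\|^2.\tag{3.1}$$

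**Algorithm 3.2.**

**Initialization:** Choose deterministic batch sizes $m_n\in\mathbb N$ and positive nondecreasing sequences $\{a_n\},\{b_n\},\{c_n\}$ with $b_n\le\min\{a_n,c_n\}$. Put $D_n(x,y,v)=(a_nx,b_ny,c_nv)$, $D_0=0$, $z_1=0$ and $n=1$.

**Step 1.** Set
$$s_n=D_n^{-1}D_{n-1}z_n.$$

**Step 2.** Let $g_n$ be the average of $m_n$ sampled values of $Gs_n$, and set
$$u_n=(x_n,y_n,v_n)=P_Z(s_n-D_n^{-1}g_n).$$

**Step 3.** Let $g_n'$ be the average of $m_n$ newly sampled values of $Gu_n$, and set
$$z_{n+1}=u_n-D_n^{-1}(g_n'-g_n).$$
Increase $n$ by one and return to Step 1.

We write $\bar u_n=(\bar x_n,\bar y_n,\bar v_n)=\frac1n\sum_{i\le n}u_i$.

**Remark 3.3.**

- As in [11], an iteration uses one projection onto $C$ and one onto $Q$. These projections are exact.
- Steps 2 and 3 are Tseng's step [20], whose sampled form is studied in [3]. Step 1 is the stabilization device of [9], which is related to dual averaging [15].
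- The weights have separate roles. The weight $b_n$ damps the noise in $A$ and $f$, and $\sqrt{a_nc_n}$ damps the noise in $T$ and $T^*$. The condition $b_n/a_n\to0$, imposed below, makes the limit minimize $\|x\|$ rather than a combination of $\|x\|$ and $\|Tx\|$.

## 4. Convergence analysis

Assumption 3.1 is in force throughout this section. Put
$$\|z\|_n^2=\langle D_nz,z\rangle,\qquad\|g\|_{n*}^2=\langle D_n^{-1}g,g\rangle,\qquad L_G=L+\|T\|+2.$$
Let $d_n=a_n-a_{n-1}$ with $a_0=0$. Let $\hat s_n$ and $\hat z_n$ be the first components of $s_n$ and $z_n$. The sampling errors are $\xi_n=g_n-Gs_n$ and $\xi_n'=g_n'-Gu_n$.

The errors grow with the iterates, which are not known to be bounded. We therefore measure them against the running maximum
$$\Theta_n=\max_{i\le n}\max\{1,\ a_i^{-1/2}\|s_i\|_i,\ a_i^{-1/2}\|u_i\|_i\},\qquad\Theta_0=1.$$
Define
$$t_n=\|\xi_n\|_{n*}+\|\xi_n'\|_{n*}+\frac{4M\sqrt{a_n}\,\Theta_n}{b_n},\qquad I_n=\sum_{i\le n,\ b_i<2L_G}\|g_i'-g_i\|_{i*}^2,$$
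and, with $\kappa_0=0$,
$$\kappa_n=\frac{I_n+2\sum_{i\le n}t_i^2+2\big|\sum_{i\le n}\langle\xi_i',u_i\rangle\big|}{a_n\Theta_n^2}+\frac{\big\|\sum_{i\le n}\xi_i'\big\|_{n*}}{\sqrt{a_n}\,\Theta_n}.$$
Finally, we use the deterministic quantities
$$\delta_n=m_n^{-1/r}\Big(\frac\sigma{b_n}+\frac\tau{\sqrt{a_nc_n}}\Big)+\frac M{b_n},\qquad\rho_n=\sqrt{\frac{a_n}n}+\frac{\sqrt{a_nc_n}}n.$$

**Lemma 4.1.** *On every sample path, for all $n\ge1$ and all $w\in Z$,*
$$\begin{aligned}2\sum_{i\le n}\langle Gu_i,u_i-w\rangle+\|z_{n+1}-w\|_n^2&+\sum_{i\le n}\Big(\tfrac12\|s_i-u_i\|_i^2+d_i\|\hat s_i\|^2\Big)\\&\le\|w\|_n^2+\kappa_n\big(a_n\Theta_n^2+2\sqrt{a_n}\,\Theta_n\|w\|_n\big).\end{aligned}\tag{4.1}$$

*Proof.* The set $Z$ is a product, and $D_i$ is a positive scalar on each factor. Hence Step 2 gives
$$\langle D_i(s_i-u_i)-g_i,w-u_i\rangle\le0\quad\forall w\in Z.\tag{4.2}$$
By Step 3, $D_i(s_i-u_i)-g_i=D_i(s_i-z_{i+1})-g_i'$. Therefore
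$$\begin{aligned}2\langle g_i',u_i-w\rangle&\le2\langle D_i(s_i-z_{i+1}),u_i-w\rangle\\&=\|s_i-w\|_i^2-\|z_{i+1}-w\|_i^2-\|s_i-u_i\|_i^2+\|g_i'-g_i\|_{i*}^2.\end{aligned}\tag{4.3}$$

The first two components of $s_i$ have norms at most $\Theta_i$ and $\Theta_i\sqrt{a_i/b_i}$. The linear map $(x,y,v)\mapsto(T^*v,-v,v+y-Tx)$ has norm at most $\|T\|+2$. Thus Assumption 3.1(b) yields
$$\|g_i'-g_i\|_{i*}\le\frac{L_G}{b_i}\|s_i-u_i\|_i+t_i.$$
When $b_i\ge2L_G$, this implies
$$\|g_i'-g_i\|_{i*}^2\le\tfrac12\|s_i-u_i\|_i^2+2t_i^2.\tag{4.4}$$

Next, if $0<\beta'\le\beta$ and $\beta s=\beta'z$, then $\beta'\|z\|^2-\beta\|s\|^2\ge(\beta-\beta')\|s\|^2$. Applying this to each component of Step 1 gives
$$\|s_i\|_i^2+d_i\|\hat s_i\|^2\le\|z_i\|_{i-1}^2.\tag{4.5}$$
This also holds for $i=1$, when both sides vanish. Since $D_is_i=D_{i-1}z_i$, we obtain
$$\|s_i-w\|_i^2-\|w\|_i^2\le\|z_i-w\|_{i-1}^2-\|w\|_{i-1}^2-d_i\|\hat s_i\|^2.$$

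Insert this in (4.3), use (4.4) where it applies, write $g_i'=Gu_i+\xi_i'$, and sum over $i$. The left side of (4.1) is then at most
$$\|w\|_n^2+I_n+2\sum_{i\le n}t_i^2-2\sum_{i\le n}\langle\xi_i',u_i\rangle+2\Big\langle\sum_{i\le n}\xi_i',w\Big\rangle.$$
The definition of $\kappa_n$ completes the proof. □

**Lemma 4.2.**

(i) *If $b_n\to\infty$ and $\sum_n\delta_n^q<\infty$, then $\kappa_n\to0$ almost surely.*

(ii) *If $b_1\ge2L_G$ and $0<\epsilon\le1$, then*
$$\mathbb P\Big(\max_{i\le n}\kappa_i>10\epsilon\Big)\le5(16/\epsilon)^q\sum_{i\le n}\delta_i^q.$$

*Proof.* Consider a sample taken at $z=(x,y,v)$ in iteration $i$, and put $\theta=\max\{1,a_i^{-1/2}\|z\|_i\}\le\Theta_i$. Then
$$\|x\|\le\theta,\qquad\|y\|\le\theta\sqrt{a_i/b_i},\qquad\|v\|\le\theta\sqrt{a_i/c_i}.$$
Measure the error in $Gz$ by $\|\cdot\|_{i*}$ and divide it by $\sqrt{a_i}\,\theta$. By Assumption 3.1(d), the result has $L^q$ norm at most $4\sigma/b_i+2\tau/\sqrt{a_ic_i}$. The number $\theta$ is known before the batch is drawn. So, by Lemma 2.3, averaging $m_i$ samples multiplies this bound by at most $2m_i^{-1/r}$.

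Now set
$$X_i=\frac{t_i}{\sqrt{a_i}\,\Theta_i},\qquad Y_i=\frac{\langle\xi_i',u_i\rangle}{a_i\Theta_i^2},\qquad W_i=\frac{D_i^{-1/2}\xi_i'}{\sqrt{a_i}\,\Theta_i}.$$
We have $|Y_i|\le\|W_i\|\le X_i$ and $\mathbb EX_i^q\le(16\delta_i)^q$. Since $u_i$ and $\Theta_i$ are known before Step 3, both $\{Y_i\}$ and $\{W_i\}$ are martingale differences.

(i) Almost surely $\sum X_i^q<\infty$, and hence $\sum X_i^2<\infty$. By Lemma 2.3, $\sum Y_i$ and $\sum W_i$ converge almost surely. Apply Lemma 2.4 pathwise to $X_i^2$ and $Y_i$ with weights $a_i\Theta_i^2$. Apply it also to the three components of $W_i$, with weights $a_i\Theta_i$, $\sqrt{a_ib_i}\,\Theta_i$ and $\sqrt{a_ic_i}\,\Theta_i$. All these weights are nondecreasing and tend to infinity. As $I_n$ is eventually constant, we get $\kappa_n\to0$.

(ii) Here $I_n=0$. Put
$$X=\Big(\sum_{i\le n}X_i^q\Big)^{1/q},\qquad Y=\max_{k\le n}\Big|\sum_{i\le k}Y_i\Big|,\qquad W=\max_{k\le n}\Big\|\sum_{i\le k}W_i\Big\|.$$
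The first part of Lemma 2.4, with the same weights, gives $\max_{i\le n}\kappa_i\le2X^2+4Y+2\sqrt3\,W$. This is at most $10\epsilon$ unless one of $X,Y,W$ exceeds $\epsilon$. Markov's inequality and Lemma 2.3 bound the three probabilities and give the claim. □

**Lemma 4.3.** *Let $P=\|\mathbf p\|$. If $\kappa_{n-1}$ and $\kappa_n$ are at most $1/(36(1+2P))$, then $\Theta_n\le\max\{\Theta_{n-1},8P\}$.*

*Proof.* Take $w=\mathbf p$ in (4.1). By (3.1), every term on the left is nonnegative. Since $\|\mathbf p\|_n\le P\sqrt{a_n}$ and $\Theta_n\ge1$, the right side is at most $a_nB^2$, where $B=P+\Theta_n/6$. If $n\geq2$, the same bound holds at index $n-1$. With (4.5), we obtain
$$\|s_n\|_n\le\|z_n\|_{n-1}\le\sqrt{a_n}(P+B),\qquad\|s_n-u_n\|_n\le\sqrt{2a_n}\,B,$$
where the first estimate is trivial for $n=1$. Hence $\Theta_n\le\max\{\Theta_{n-1},4P+\Theta_n/2\}$, which proves the claim. □

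**Lemma 4.4.** *Suppose that $\kappa_n\le1$ and $\Theta_n\le\Theta$. Let $K$ denote constants depending only on upper bounds for $\Theta$, $\|p\|$, $\|T\|$ and $L$.*

(i) *Assume (c1) and $\rho_n\le1$. Then $\|T\bar x_n-\bar y_n\|\le K\rho_n$. Moreover, for all $w_1\in C$ and $w_2\in Q$,*
$$\begin{aligned}\langle Aw_1,\bar x_n-w_1\rangle&\le K(1+\|w_1\|^2)\rho_n^2+K\rho_n\|\bar x_n-w_1\|,\\\langle fw_2,\bar y_n-w_2\rangle&\le K(1+\|w_2\|^2)\rho_n^2+K\rho_n\|\bar y_n-w_2\|.\end{aligned}\tag{4.6}$$

(ii) *Assume (c1) and $M=0$. Then $\operatorname{Res}(\bar x_n)\le K\min\{1,\rho_n\}$.*

(iii) *Assume (c2). Then $\sum_{i\le n}\operatorname{Res}(x_i)^2\le Ka_n(a_n+c_n)$, where $K$ may also depend on $b_1$.*

*Proof.* We have $\|x_i\|\le\Theta$ for $i\le n$. From (4.1) with $w=\mathbf p$, (3.1) and the definition of $\kappa_n$,
$$\sum_{i\le n}\big(\|v_i\|^2+\|s_i-u_i\|_i^2+t_i^2\big)\le Ka_n.\tag{4.7}$$
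In particular, $\|\bar v_n\|\le K\rho_n$.

(i) By monotonicity of $G$ and (4.1), every $w=(w_1,w_2,w_3)\in Z$ satisfies $\langle Gw,\bar u_n-w\rangle\le(\|w\|_n^2+a_n\Theta^2)/n$. Written out, this is
$$\begin{aligned}&\langle Aw_1,\bar x_n-w_1\rangle+\langle fw_2,\bar y_n-w_2\rangle+\langle\bar v_n,w_2-Tw_1\rangle\\&\qquad+\langle w_3,T\bar x_n-\bar y_n+\bar v_n-w_3\rangle\le\frac{\|w\|_n^2+a_n\Theta^2}n.\end{aligned}\tag{4.8}$$
The inequality holds pathwise for all $w\in Z$, so $w$ may depend on the samples.

Take $w_1=p$ and $w_2=Tp$. The first two terms are then nonnegative and the third vanishes. Maximizing over $w_3$ gives
$$\|T\bar x_n-\bar y_n+\bar v_n\|^2\le K\Big(1+\frac{c_n}n\Big)\frac{a_n}n\le K\rho_n^2.$$
Thus $\|T\bar x_n-\bar y_n\|\le K\rho_n$ and $\|\bar y_n\|\le K$. The choices $w=(w_1,\bar y_n,0)$ and $w=(\bar x_n,w_2,0)$ in (4.8) now give (4.6).

(ii) The function $\operatorname{Res}$ is Lipschitz and vanishes at $p$, so $\operatorname{Res}(\bar x_n)\le K$. We may therefore assume $\rho_n\le1$.

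Put $\lambda=1/(2+2L)$ and $w_1=P_C(\bar x_n-\lambda A\bar x_n)$. Since $p=P_C(p-\lambda Ap)$, we have $\|w_1-p\|\le2\|\bar x_n-p\|\le K$. Since $\bar x_n\in C$, the projection inequality gives
$$\langle Aw_1,\bar x_n-w_1\rangle\ge(\lambda^{-1}-L)\|\bar x_n-w_1\|^2\ge\|\bar x_n-w_1\|^2.$$
By (4.6), $\|\bar x_n-w_1\|\le K\rho_n$. Lemma 2.2 then gives $\|\bar x_n-P_C(\bar x_n-A\bar x_n)\|\le K\rho_n$.

In the same way, $\|\bar y_n-P_Q(\bar y_n-f\bar y_n)\|\le K\rho_n$. The map $I-P_Q(I-f)$ is $(2+L)$-Lipschitz, so by (i) we may replace $\bar y_n$ with $T\bar x_n$.

(iii) Put $h_i=D_i(s_i-u_i)-g_i+Gu_i$. By (4.2), $u_i=P_Z(u_i-Gu_i+h_i)$. Consequently, each of
$$\|x_i-P_C(x_i-Ax_i-T^*v_i)\|,\qquad\|y_i-P_Q(y_i-fy_i+v_i)\|,\qquad\|v_i+y_i-Tx_i\|$$
is at most $\|h_i\|$. It follows that $\operatorname{Res}(x_i)\le K(\|h_i\|+\|v_i\|)$. Moreover,
$$\|h_i\|\le\sqrt{a_n+c_n}\,\|h_i\|_{i*}\le\sqrt{a_n+c_n}\,\big((1+L_G/b_1)\|s_i-u_i\|_i+t_i\big).$$
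Squaring, summing and using (4.7) proves (iii). □

We can now prove the main convergence theorem.

**Theorem 4.5.** *Let Assumption 3.1 hold. Suppose that $\{a_n-a_{n-1}\}$ is eventually nonincreasing and that*
$$b_n\to\infty,\qquad b_n/a_n\to0,\qquad\sum_n\delta_n^q<\infty.$$
*In case (c1), suppose that $\rho_n\to0$. In case (c2), suppose that $a_n(a_n+c_n)/n\to0$. Then, almost surely, the sequences $\{x_n\}$ and $\{\bar x_n\}$ of Algorithm 3.2 converge strongly to the point $p\in\Gamma$ with*
$$\|p\|=\min\{\|x\|:x\in\Gamma\}.$$

*Proof.* By Lemma 4.2(i), it suffices to consider a sample path on which $\kappa_n\to0$. By Lemma 4.3, $\Theta=\sup_n\Theta_n$ is finite on this path. Hence Lemma 4.4 applies for all large $n$. Recall that $\langle p,x-p\rangle\ge0$ for $x\in\Gamma$. We first show that
$$\liminf_{n\to\infty}\langle p,\bar x_n-p\rangle\ge0.\tag{4.9}$$

In case (c1), let $x$ be the weak limit of a subsequence of the bounded sequence $\{\bar x_n\}$. Along this subsequence $\bar y_n\rightharpoonup Tx$, so $x\in C$ and $Tx\in Q$. Passing to the limit in (4.6) and using Lemma 2.1, we get $x\in\Gamma$. This proves (4.9).

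In case (c2), fix $\epsilon>0$. By weak compactness and the last part of (c2), there is $\eta>0$ such that $\|x\|\le\Theta$ and $\operatorname{Res}(x)\le\eta$ imply $\langle p,x-p\rangle\ge-\epsilon$. By Lemma 4.4(iii), the proportion of indices $i\le n$ with $\operatorname{Res}(x_i)>\eta$ tends to zero. Since $\{x_i\}$ is bounded, (4.9) follows.

Now take $w=\mathbf p$ in (4.1). Since $\|\mathbf p\|_n^2=a_n\|p\|^2+o(a_n)$ and $a_n=\sum_{i\le n}d_i$, we obtain
$$a_n\|\hat z_{n+1}-p\|^2+\frac12\sum_{i\le n}a_i\|\hat s_i-x_i\|^2\le\sum_{i\le n}d_i(\|p\|^2-\|\hat s_i\|^2)+o(a_n).$$
Convexity of the squared norm and Young's inequality give
$$d_i(\|p\|^2-\|\hat s_i\|^2)\le-2d_i\langle p,x_i-p\rangle+\frac{a_i}4\|\hat s_i-x_i\|^2+4\|p\|^2\frac{d_i^2}{a_i}.$$
The sequence $\{d_i\}$ is bounded and $a_i\to\infty$. Thus $d_i/a_i\to0$ and $\sum_{i\le n}d_i^2/a_i=o(a_n)$. Therefore
$$\|\hat z_{n+1}-p\|^2+\frac14\|\hat s_n-x_n\|^2\le-\frac2{a_n}\sum_{i\le n}d_i\langle p,x_i-p\rangle+o(1).\tag{4.10}$$

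Fix $\epsilon>0$ and put $S_n=\sum_{i\le n}(\langle p,x_i-p\rangle+\epsilon)$. By (4.9), $S_n\ge0$ for large $n$. Since $\{d_i\}$ is nonnegative and eventually nonincreasing, the sum
$$\sum_{i\le n}d_i(\langle p,x_i-p\rangle+\epsilon)=d_nS_n+\sum_{i<n}(d_i-d_{i+1})S_i$$
is bounded below, uniformly in $n$. So the right side of (4.10) has upper limit at most $2\epsilon$.

As $\epsilon$ is arbitrary, $\hat z_n\to p$ and $\hat s_n-x_n\to0$. Finally, $\hat s_n=(1-d_n/a_n)\hat z_n\to p$. Hence $x_n\to p$, and so $\bar x_n\to p$. □

**Corollary 4.6.** *Let Assumption 3.1 hold and put $\ell_n=\log(n+9)$. In each case below, $x_n$ and $\bar x_n$ converge strongly to $P_\Gamma0$ almost surely. The rates hold almost surely, with random constants.*

(i) *Assume (c1). Take $m_n=1$, $b_n=n/\ell_n^2$ and $a_n=c_n=n/\ell_n$. This choice does not depend on the problem or on $q$.*

(ii) *Assume (c1). Take $m_n=1$, $b_n=n^{1/q}\ell_n$ and $a_n=c_n=n^{1/q}\ell_n^2$. If $M=0$, then*
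$$\operatorname{Res}(\bar x_n)=O(n^{-1/(2r)}\log n).$$

(iii) *Assume (c1) and $M=\sigma=0$. Take $m_n=1$, $b_n=\ell_n$, $a_n=\ell_n^2$ and $c_n=n^{2/q}+\ell_n$. Then*
$$\operatorname{Res}(\bar x_n)=O(n^{-1/r}\log n).$$

(iv) *Assume (c2). Take $m_n=\lceil n^{r-1}\rceil$, $b_n=\ell_n$ and $a_n=c_n=\ell_n^2$. If $N$ is the number of samples used in the first $n$ iterations, then*
$$\Big(\frac1n\sum_{i\le n}\operatorname{Res}(x_i)^2\Big)^{1/2}=O(N^{-1/(2r)}\log^2N).$$

*Proof.* In each case the weights are nondecreasing, and $a_n$ is given by an eventually concave function of $n$. In (i), $\delta_n=O(\ell_n^2/n)$. In the other cases, $\delta_n^q=O(1/(n\ell_n^q))$; for (iv), use $(r-1)q/r=1$. Thus $\sum\delta_n^q<\infty$, because $q>1$. The remaining conditions of Theorem 4.5 are immediate. The rates follow from Lemma 4.4(ii) and (iii), since $r\ge2$ and, in (iv), $N$ has order $n^r$. □

For a fixed horizon, the logarithms disappear. Call a problem *normalized* if $A$ and $f$ are monotone and $1$-Lipschitz, $\|T\|\le1$, and $\Gamma$ contains a point of norm at most $1$. Every solvable monotone Lipschitz problem takes this form after rescaling the variables and the operators.

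**Theorem 4.7.** *There are absolute constants $K_0$ and $K$ with the following property. Consider a normalized problem with samples satisfying Assumption 3.1(d). Given $n\ge1$ and $\eta\in(0,1)$, run $n$ iterations of Algorithm 3.2 with $m_i=1$ and constant weights*
$$a=b=8+K_0\sigma(n/\eta)^{1/q},\qquad c=a+\frac{K_0^2\tau^2(n/\eta)^{2/q}}a.$$
*This uses $2n$ samples. With probability at least $1-\eta$,*
$$\operatorname{Res}(\bar x_n)\le K\left(\frac1{\sqrt n}+\frac\tau{\eta^{1/q}n^{1/r}}+\Big(\frac\sigma{\eta^{1/q}n^{1/r}}\Big)^{1/2}\right).$$

*Proof.* Here $L=1$, $M=0$, $b\ge8\ge2L_G$ and $\sum_{i\le n}\delta_i^q\le\eta(2/K_0)^q$. Apply Lemma 4.2(ii) with $\epsilon=1/1400$ and $K_0=3\cdot10^5$. With probability at least $1-\eta$, we have $\kappa_i\le1/140$ for all $i\le n$.

On this event, Lemma 4.3 gives $\Theta_n\le12$, because $\|\mathbf p\|\le\sqrt2$. The result follows from Lemma 4.4(ii) and the estimate
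$$\min\{1,\rho_n\}\le2\sqrt{a/n}+K_0\tau\eta^{-1/q}n^{-1/r}.\qquad\square$$

**Remark 4.8.** For $M=\sigma=\tau=0$, Corollary 4.6(i) reaches the conclusion of [11, Theorem 4.3] under the same hypotheses on the problem, without using the Lipschitz constants. We do not claim strong convergence for the constant weights of Theorem 4.7.

## 5. Examples showing optimality

We now give explicit examples which show that the noise terms in Theorem 4.7 and the restriction $q>1$ are unavoidable.

A *method* is any measurable rule that chooses sample points and an output from the earlier samples and an independent random seed. It knows the spaces, $C$, $Q$, $q$, $\sigma$ and $\tau$, and it may use projections freely. It is defined on Euclidean spaces of every dimension.

Hiding information in a rare large sample is a familiar lower-bound device; see [1,14]. The feature specific to our first example is that a signal of size $\varepsilon^2$ must be detected in order to reach residual $\varepsilon$.

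**Theorem 5.1.** *Let $\sigma,\tau\ge0$ and $N\ge1$. For every method using at most $N$ samples, there are a normalized finite-dimensional problem and samples satisfying Assumption 3.1(d) such that, with probability at least $1/3$, the output $x$ satisfies*
$$\operatorname{Res}(x)\ge\frac1{16}\min\left\{1,\ \max\left\{\Big(\frac\sigma{N^{1/r}}\Big)^{1/2},\ \frac\tau{N^{1/r}}\right\}\right\}.$$
*The dimension may depend on $N$, $q$ and $\sigma$. The bound involving $\sigma$ holds for affine co-coercive operators, with additive noise in just one of $A$ and $f$.*

*Proof.* It suffices to prove the two bounds separately. We may assume that exactly $N$ samples are taken. Put $\pi=1/(4N)$, and let $\beta_1,\dots,\beta_N$ be independent Bernoulli variables with mean $\pi$. The event $\mathcal E$ that they all vanish has probability at least $3/4$. Also,
$$\|\beta_i/\pi-1\|_{L^q}\le2\pi^{-1/r}\le4N^{1/r}.\tag{5.1}$$

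*Noise in a cost operator.* Let $\sigma>0$, and define $\gamma>0$ by $\gamma^2=\min\{1,\sigma N^{-1/r}/2\}$. For a unit vector $e\in\mathbb R^d$, define an operator on $\mathbb R^d\times\mathbb R$ by
$$B_e(u,t)=\tfrac12\big(\gamma^2(u-e),\ t+\gamma(\langle e,u\rangle-1)\big).$$
Its linear part $\Lambda$ has norm at most $(1+\gamma)/2\le1$. For $z=(u,t)$,
$$\langle\Lambda z,z\rangle\ge\tfrac14(\gamma^2\|u\|^2+t^2)\ge\tfrac13\|\Lambda z\|^2.$$
So $B_e$ is co-coercive. Its only zero is $(e,0)$.

Take $C=H_1$ and $Q=H_2$, and use either of the following normalized problems:

- $H_1=\mathbb R^{d+1}$, $H_2=\mathbb R$, $A=B_e$, $T(u,t)=t$ and $f=I$;
- $H_1=\mathbb R^d$, $H_2=\mathbb R^{d+1}$, $A=0$, $Tu=(u,0)$ and $f=B_e$.

In both problems, a point $x$ with $\mathbb R^d$-component $u$ satisfies
$$\operatorname{Res}(x)\ge\tfrac12\max\{\gamma^2\|u-e\|,\ \gamma|\langle e,u\rangle-1|\}.$$
Hence $\operatorname{Res}(x)<\gamma/4$ forces $\|u\|\le2/\gamma$ and $\langle e,u\rangle>1/2$. In particular, it forces
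$$\langle e,u\rangle>\tfrac\gamma4\|u\|.\tag{5.2}$$

In the $i$-th sample of $B_e$, replace $u-e$ in the first component by $u-(\beta_i/\pi)e$. Return all other values exactly. The error is additive and has mean zero. By (5.1), its $L^q$ norm is at most $2\gamma^2N^{1/r}\le\sigma$.

Choose $e$ uniformly on the unit sphere, independently of the $\beta_i$ and the seed. Condition on $\mathcal E$ and on the seed. A sample of $B_e$ at $(u,t)$ then depends on $e$ only through $\langle e,u\rangle$.

Apply the Gram–Schmidt process, in order, to the $u$-components of the $N$ sample points and of the output. Whenever a vector lies in the preceding span, insert a new orthogonal unit vector by a fixed measurable rule. For $d>N$, this produces orthonormal vectors $w_1,\dots,w_{N+1}$. Each $w_i$ is a function of $\langle e,w_1\rangle,\dots,\langle e,w_{i-1}\rangle$.

Given these $i-1$ numbers, the component of $e$ orthogonal to $w_1,\dots,w_{i-1}$ is uniform on a sphere of radius at most $1$ in their orthogonal complement. This follows by induction from rotational invariance. Therefore
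$$\mathbb E\sum_{i\le N+1}\langle e,w_i\rangle^2\le\frac{N+1}{d-N}.$$
The $u$-component of the output lies in the span of the $w_i$. By Markov's inequality, it satisfies (5.2) with conditional probability at most $16(N+1)/(\gamma^2(d-N))$. Choose $d$ so that this is at most $1/2$.

Averaged over $e$, the probability that $\operatorname{Res}(x)\ge\gamma/4$ is then at least $3/8$. Hence the same is true for some fixed $e$. Finally,
$$\gamma/4\ge\tfrac1{16}\min\{1,(\sigma N^{-1/r})^{1/2}\}.$$

*Noise in the linear operator.* Let $\tau>0$ and $\gamma=\min\{1/2,\tau N^{-1/r}/4\}$. Take $H_1=H_2=C=\mathbb R$, $Q=\{1/2\}$ and $A=f=0$. Consider the two normalized problems with $T_0=1/2$ and $T_1=1/2+\gamma$. Their residuals are $\operatorname{Res}_j(x)=|T_jx-1/2|$.

For $T_0$, return exact values. For $T_1$ and its adjoint, use the multiplier $1/2+\gamma\beta_i/\pi$ in the $i$-th sample. This is admissible by (5.1). On $\mathcal E$, the two problems produce identical samples.

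If $\operatorname{Res}_0(x)<\gamma/4$, then $x>3/4$, and so $\operatorname{Res}_1(x)>\gamma/2$. Suppose that, on the first problem, the output satisfies $\operatorname{Res}_0(x)<\gamma/4$ with probability greater than $2/3$. Then, on the second problem, it satisfies $\operatorname{Res}_1(x)>\gamma/2$ with probability greater than $1/2$.

Thus, on one of the two problems, the residual is at least $\gamma/4\ge\frac1{16}\min\{1,\tau N^{-1/r}\}$ with probability at least $1/3$. □

Fix $q$, $\sigma$ and $\tau$, and let $\varepsilon\to0$. Theorems 4.7 and 5.1 determine the order of the dimension-free number of samples needed to obtain $\operatorname{Res}(x)\le\varepsilon$ with probability $3/4$ on all normalized problems.

| Noise | Moment of order $q\in(1,2]$ | Finite variance |
|---|---|---|
| $\sigma>0$, any $\tau$ | $\varepsilon^{-2q/(q-1)}$ | $\varepsilon^{-4}$ |
| $\sigma=0$, $\tau>0$ | $\varepsilon^{-q/(q-1)}$ | $\varepsilon^{-2}$ |

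Our last example adapts the known impossibility of deciding, in the limit, whether an integrable distribution has mean zero; see [7].

**Proposition 5.2.** *Suppose that Assumption 3.1(d) is imposed with $q=1$, $\sigma=1$ and $\tau=0$. Then no method converges in probability to $P_\Gamma0$ on all normalized problems, even in dimension one with independent, identically distributed errors.*

*Proof.* Take $C=[0,1]$, $Q=\mathbb R$, $T=I$, $f=0$ and $A\equiv-\mu$ with $\mu\ge0$. Then $P_\Gamma0=1$ if $\mu>0$, and $P_\Gamma0=0$ if $\mu=0$. The samples of $A$ are independent copies of $-X$, where $\mathbb EX=\mu$. Suppose that some method always converges, and let $x_n$ be its output after $n$ samples.

Put $\mu_j=4^{-j}$ for odd $j$ and $\mu_j=0$ for even $j\ge0$. Starting from $n_0=1$, we define $\pi_k$, $\nu_k$ and $n_k$ inductively. Let $\pi_k=2^{-k}/(4n_{k-1})$. Let the law $\nu_k$ put mass $\pi_j$ at $(\mu_j-\mu_{j-1})/\pi_j$ for $1\le j\le k$, and its remaining mass at $0$.

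This law has mean $\mu_k$, and $\mathbb E|X-\mu_k|\le8/15+1/4<1$. So it is admissible. Choose $n_k>n_{k-1}$ such that, under $\nu_k$, we have $|x_{n_k}-P_\Gamma0|<1/2$ with probability at least $3/4$.

The law $\nu_\infty$ that uses all the atoms is admissible and has mean $0$. The laws of the first $n_k$ samples under $\nu_k$ and $\nu_\infty$ differ in total variation by at most $n_k\sum_{j>k}\pi_j\le1/4$. Under $\nu_\infty$, we therefore have $\mathbb P(x_{n_k}>1/2)\ge1/2$ for every odd $k$. This contradicts convergence to $0$. □

## 6. Conclusion

Exact operator values are not needed for strong convergence to the minimum-norm solution of a solvable SVIP. Unbiased samples with a linearly controlled moment of any order $q>1$ suffice for monotone continuous operators of linear growth. With growing batches, they also suffice for the Lipschitz nonmonotone class (c2). A first moment does not suffice.

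For monotone Lipschitz problems, the optimal dimension-free sample complexity depends on where the noise enters. Noise in a cost operator gives twice the exponent of noise in the linear operator alone. Our strongly convergent parameter choices lose a logarithmic factor against these orders, and we do not know whether that loss is necessary.
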